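# Category learning in noisy neural networks: Exact cost and geometry of the last hidden layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks trained to categorize ambiguous stimuli are observed to stretch their internal representation near the category boundaries. Bonnasse-Gahot and Nadal explain this form of categorical perception by optimizing an asymptotic formula for the mutual information, under a budget chosen by the modeler. Here we solve the training problem itself in the wide limit, with no added budget. The last hidden layer has $N$ cells, whose mean activities are arbitrary functions of the stimulus with values in $[0,1]$. The cells carry independent Gaussian noise of variance $\sigma^2$ times the mean, and feed a linear softmax readout.

For every data distribution and every number of categories, the minimal excess cross-entropy is $\sigma^2Z^2/(2N)+o(1/N)$, where $Z$ is the value of a convex program. When $Z>0$, all asymptotically optimal networks obey the same rule, in a weighted average sense: a stimulus activates the cells whose readout vectors lie in a ball of the categorical Fisher metric. For two categories whose log odds are continuously distributed on an interval, this determines the limiting geometry. The magnification per unit of log odds is proportional to the square root of the ambiguity in the tail beyond the stimulus. The same law holds for several categories that overlap only in pairs forming a forest. For two Gaussian categories of equal covariance, it also holds for global empirical risk minimizers with one sigmoid layer, suitably bounded parameters and polynomially many examples. For two well separated Gaussians of unequal variances on the line, the magnification peaks on the side of the narrower category, opposite to the maximum of the categorical Fisher information.

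## 1 Introduction

Observers who have learned a set of categories discriminate stimuli better across a boundary than within a category. This is categorical perception [1]. Its geometric signature, an expansion of the representation near the boundaries, has also been found numerically in many artificial networks trained on classification [2,3].

Bonnasse-Gahot and Nadal [4], building on Ref. [5], give an information-theoretic account of this effect. They split the mean Bayes cost into a coding and a decoding term, and expand the coding term at high signal-to-noise ratio. Minimizing the expansion makes the neural Fisher information follow the categorical one. The precise relation depends on a resource constraint that has to be supplied, and the argument presumes a decoder that can use all the information in the layer. A trained network, however, minimizes the whole cost through a linear readout. It thus remains to be shown that cross-entropy minimization forces categorical perception, and to find which geometry it selects. Ref. [4] also asks for exact bounds on the Bayes cost and for a treatment of finite training sets.

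We address these questions for bounded cells with Poisson-like noise, the model used in Ref. [4] for the simulations on Gaussian categories. The result is simplest for two categories. Let $L(x)$ be the true log odds, assumed continuously distributed on an interval, and set

$$T(t)=\min\big\{E[p_1p_2;\,L>t],\ E[p_1p_2;\,L<t]\big\},$$

where $p_1,p_2$ are the posterior probabilities. Along any sequence of wide networks whose cost is asymptotically minimal, the mean activities $f(x)\in[0,1]^N$ satisfy

$$\frac1N\|f(x)-f(x')\|^2\ \longrightarrow\ \frac{\Big|\int_{L(x)}^{L(x')}\sqrt{T(t)}\,dt\Big|}{\int_{\mathbb R}\sqrt{T(t)}\,dt}\qquad\text{in probability.}\tag{1}$$

The limit has no free parameter. It depends neither on the noise strength nor on the earlier layers.

The closest earlier calculation is that of Gjorgjieva, Meister and Sompolinsky [6]. They optimize the thresholds of binary ON and OFF Poisson cells for the linear reconstruction of a scalar under squared error. The profile in (1) is a cross-entropy counterpart of that type of allocation. Here the threshold form is derived rather than assumed, the conclusion covers every nearly optimal network, and the general theorem allows arbitrary data and any number of categories.

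Several ingredients come from elsewhere. Recruitment of units in order of strength is the size principle of motor physiology [7], which has been related to signal-dependent noise [8]. Free last-layer features are standard in the study of neural collapse [9]. That noise acts as a Fisher-weighted penalty is known from dropout [10], and the convex treatment of wide layers follows Refs. [11,12]. Ref. [13] studies the codes of wide Bayesian classifiers, and Ref. [14] proves a boundary peak for the sensitivity of the output probability. To our knowledge, neither the optimal cost nor the geometry (1) has been established before.

The paper is organized as follows. Section 2 defines the model. Section 3 gives exact properties of stationary networks of any width. Section 4 solves the wide limit for arbitrary data, and Sec. 5 derives the resulting geometry. Section 6 locates the maximum of the magnification and examines the role of the noise. Section 7 treats learning from examples. Three technical lemmas are proved in the appendices.

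## 2 General framework

### 2.1 Data

The stimulus $x$ is drawn from an arbitrary probability space $(\mathcal X,P)$, and $E$ denotes the average over $x$. There are $M$ categories, with posterior probabilities $p(x)=(p_y(x))_y$. Let $J(x)=\{y:p_y(x)>0\}$. We put $\theta_y=\ln p_y$ for $y\in J(x)$, and $\theta_y=0$ otherwise.

For a probability vector $g$, let $H(g)=\operatorname{diag}(g)-gg^{\mathsf T}$, so that

$$u^{\mathsf T}H(g)u=\sum_{y<y'}g_yg_{y'}(u_y-u_{y'})^2.\tag{2}$$

We write $|u|_x^2=u^{\mathsf T}H(p(x))u$. This is the categorical Fisher metric in logit coordinates: for smooth positive posteriors, $F_{\rm cat}=(D\theta)^{\mathsf T}H(p)\,D\theta$.

The basis vectors of $\mathbb R^M$ are denoted $\mathbf 1_y$, and $\operatorname{osc}u=\max_yu_y-\min_yu_y$. For a pair $e=\{y,y'\}$ with $y<y'$, we write $u^e=u_y-u_{y'}$.

### 2.2 Network and mean Bayes cost

A network of width $N$ consists of measurable tuning curves $f_i:\mathcal X\to[0,1]$, readout vectors $w_i\in\mathbb R^M$ and a bias $b\in\mathbb R^M$. Its activities, logits and mean logits are

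$$r_i=f_i(x)+\sigma\sqrt{f_i(x)}\,z_i,\qquad \ell=b+\sum_{i=1}^Nw_ir_i,\qquad m=b+\sum_{i=1}^Nw_if_i.$$

The $z_i$ are independent standard normal variables, and $\sigma>0$ is fixed. With $\Psi(\ell)=\ln\sum_ye^{\ell_y}$, the cost at $x$ and the mean Bayes cost are

$$c(x)=E_z\,D_{\rm KL}\big(p\,\|\operatorname{softmax}\ell\big)=E_z\Psi(\ell)-p\cdot m+p\cdot\theta,\qquad \mathcal C=E\,c.$$

Thus $\mathcal C$ is the expected cross-entropy minus its Bayes value. Let $\mathcal C_N^*$ be its infimum at width $N$. A sequence of networks with $N\to\infty$ is *asymptotically optimal* if $\mathcal C/\mathcal C_N^*\to1$.

Since the $f_i$ are arbitrary, $\mathcal C^*_N$ is a lower bound at any depth. On $\mathbb R^K$ it is also the infimum over sigmoid networks with a noiseless first hidden layer of unrestricted width before the noisy one. This follows from universal approximation in probability [15] and bounded convergence.

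## 3 Stationary networks of any width

### 3.1 The recruitment curve

Let $t_0,d_1,\dots,d_N$ be real numbers. To the right of $t_0$, lay end to end intervals whose lengths are the positive $d_i$, in increasing order. Do the same to the left with the negative $d_i$, in increasing order of $|d_i|$. Let $\phi_i(t)$ be the fraction of the $i$th interval lying between $t_0$ and $t$, with $\phi_i=0$ if $d_i=0$.

We call $\phi$ the *recruitment curve*. Its speed on the $i$th interval is $1/|d_i|$, which cannot increase as one moves away from $t_0$ on either side. Moreover,

$$\sum_i|d_i|\,|\phi_i(t)-\phi_i(t')|\le|t-t'|.\tag{3}$$

### 3.2 Exact properties

Call a network *stationary* if $\nabla_{w_i}\mathcal C=0$ for every $i$ and if, for almost every $x$, $f(x)$ satisfies the first-order conditions for minimizing $c(x)$ over $[0,1]^N$. Every minimizer is stationary. Put

$$\bar g=E_z\operatorname{softmax}\ell,\qquad \bar H=E_zH(\operatorname{softmax}\ell),\qquad A_i=E[f_i\bar H],\qquad \nu_i=w_i^{\mathsf T}A_iw_i.$$

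The number $\nu_i$ measures the noise that cell $i$ contributes to the decision.

**Theorem 1.** *Consider a stationary network, and let $\bar q_x(w)=2\sigma^{-2}(p-\bar g)\cdot w-w^{\mathsf T}\bar Hw$.*

*(a) Almost everywhere, $f_i=1$ where $\bar q_x(w_i)>0$, and $f_i=0$ where $\bar q_x(w_i)<0$.*

*(b) For all $i,j$, one has $\nu_i-\nu_j\le(w_i-w_j)^{\mathsf T}A_i(w_i-w_j)$.*

*(c) Let $M=2$, and suppose that the $d_i=w_i^e$ are nonzero and distinct. Then $f(x)=\phi(m^e(x))$ almost everywhere, where $\phi$ is the recruitment curve of $(b^e,d)$. If $d_k,\dots,d_l$ have the same sign and increasing moduli, and $S=\sum_{i=k}^{l-1}(d_{i+1}/d_i-1)^2<1$, then*

$$(1-S)\,\nu_k\le\nu_l\le\nu_k/(1-S).$$

*Proof.* The logits are Gaussian, with covariance $\sigma^2\sum_if_iw_iw_i^{\mathsf T}$. The derivatives of $E_z\Psi(\ell)$ with respect to the mean and the covariance are $\bar g$ and $\bar H/2$. Hence

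$$\frac{\partial c}{\partial f_i}=-\frac{\sigma^2}2\,\bar q_x(w_i),\qquad \nabla_{w_i}\mathcal C=E[f_i(\bar g-p)]+\sigma^2A_iw_i.$$

The first identity gives (a). The second gives, for every $w$,

$$E[f_i\,\bar q_x(w)]=\nu_i-(w-w_i)^{\mathsf T}A_i(w-w_i).$$

By (a), $\nu_j=E[\bar q_x(w_j)_+]\ge E[f_i\,\bar q_x(w_j)]$, which is (b).

For $M=2$, $\bar q_x(w)$ is a strictly concave quadratic in $w^e$ that vanishes at zero. The cells with $d_i$ strictly between its two roots are saturated, at most one cell sits at a root, and the others are silent. This pattern is the point $\phi(m^e)$.

Finally, (b) now reads $\nu_j\ge\nu_i[1-(d_j/d_i-1)^2]$. Apply it to consecutive cells in both directions, using $|d_i/d_{i+1}-1|\le|d_{i+1}/d_i-1|$, and multiply. ∎

For two categories, $\nu_i=d_i^2E[f_i\bar H_{11}]$. When the weights are finely graded, the speed $1/|d_i|$ is therefore nearly proportional to the square root of the ambiguity in the receptive field of cell $i$. The mechanism is that a recruited cell stays on, and keeps adding noise, for all stimuli further out. The first cells to be recruited must then have the smallest weights.

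## 4 Wide networks: cost and structure for arbitrary data

### 4.1 A convex program

Call an integrable function $\lambda:\mathcal X\to\mathbb R^M$ a *certificate* if $E\lambda=0$ and

$$E[h\,\lambda\cdot u]\le\sqrt{E[h\,|u|_x^2]}\qquad\text{for all }u\in\mathbb R^M\text{ and all measurable }h:\mathcal X\to[0,1].\tag{4}$$

Taking $u=\pm(1,\dots,1)$ shows that $\sum_y\lambda_y=0$ almost everywhere. Taking $u=\pm\mathbf 1_y$ gives $E[|\lambda_y|;B]\le2\sqrt{E[p_y;B]}$ for every measurable set $B$. Hence $\lambda_y=0$ where $p_y=0$, and

$$E|\lambda_y\theta_y|\le\int_0^\infty E[|\lambda_y|;\,p_y<e^{-t}]\,dt\le4.$$

We may therefore define

$$Z=\sup\{E[\lambda\cdot\theta]:\ \lambda\text{ is a certificate}\}.\tag{5}$$

The supremum is attained, by Lemma 1 below. Fix any optimal $\lambda$, and put

$$q_x(u)=2\lambda(x)\cdot u-|u|_x^2.$$

The properties just noted allow us to write $\lambda(x)=H(p(x))\zeta(x)$. Then

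$$\{u:q_x(u)>0\}=\{u:|u-\zeta(x)|_x<|\zeta(x)|_x\}.$$

This is a ball of the categorical Fisher metric, whose radius is the distance from its center to the origin.

### 4.2 Main result

**Theorem 2.** *(a) For every data distribution, every $M$ and every $\sigma>0$,*

$$\lim_{N\to\infty}N\,\mathcal C_N^*=\frac{\sigma^2Z^2}{2}.$$

*(b) Let $Z>0$ and $0\le\delta\le1/4$. Consider networks with $\limsup \mathcal C/\mathcal C_N^*\le1+\delta$. Put $u_i=Nw_i/Z$ and $\chi_i(x)=1\{q_x(u_i)>0\}$. There are sets $G_N$ with $P(G_N)\to1$ such that*

$$\limsup\frac1N\sum_iE\big[\,|u_i|_x^2\,|f_i-\chi_i|\,;G_N\big]\le5\sqrt\delta,\tag{6}$$

$$\limsup\frac1N\sum_i\Big|E\big[\chi_i|u_i|_x^2\big]-1\Big|\le3\sqrt\delta.\tag{7}$$

For asymptotically optimal networks both bounds are zero. By (6), the tuning curve of a typical cell is binary and is determined by its readout vector. By (7), the categorical Fisher information along that vector, integrated over the receptive field, is the same for almost all cells.

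### 4.3 Three lemmas

Give the term $uh$, with $u\in\mathbb R^M$ and $h:\mathcal X\to[0,1]$, the *price* $\sqrt{E[h|u|_x^2]}$. For a bounded measurable $\eta:\mathcal X\to\mathbb R^M$, let $\|\eta\|_*$ be the infimum of the total price over all finite decompositions $\eta=b+\sum_ku_kh_k$. The constant $b$ is free.

Put $\theta^R_y=\max(\ln p_y,-R)$. For integers $j\ge0$,

$$\theta^{j+1}-\theta^j=-\sum_y\mathbf 1_y\min\{1,(-\ln p_y-j)_+\},\tag{8}$$

and each of these $M$ terms has price at most $e^{-j/2}$.

**Lemma 1.** *The supremum in (5) is attained, and $Z=\lim_{R\to\infty}\|\theta^R\|_*\le3M$, the limit being taken over integers.*

**Lemma 2.** *If $\mathcal C\to0$ along a sequence of networks, there are $\varepsilon_N\to0$ and sets $G_N$ with $P(G_N)\to1$ such that the following holds. On $G_N$, the oscillation of $m-\theta$ over $J(x)$ is at most $\varepsilon_N$. Moreover,*

$$\mathcal C\ge(1-\varepsilon_N)\frac{\sigma^2}2\sum_iE[f_i|w_i|_x^2;G_N].$$

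**Lemma 3.** *Let $R_N=\lceil2\ln N\rceil$. If $\max_i\|w_i\|$ and $\sup_x\operatorname{osc}(m-\theta^{R_N})$ are both $O(N^{-2/3})$, then*

$$\mathcal C\le(1+o(1))\frac{\sigma^2}2\sum_iE[f_i|w_i|_x^2]+o(1/N).$$

### 4.4 Proof of Theorem 2

*Upper bound.* Fix $\varepsilon\in(0,1)$. Take a nearly optimal decomposition of $\theta^{R}$ for a large fixed $R$, and append the terms (8) for $R\le j<R_N$. By Lemma 1, this gives $\theta^{R_N}=b+\sum_ku_kh_k$, with $O(\ln N)$ terms, bounded vectors $u_k$, and prices $\omega_k$ whose sum is at most $Z+\varepsilon$.

Realize the $k$th term by

$$n_k=\Big\lceil\frac{(1-\varepsilon)N\omega_k}{Z+\varepsilon}+N^{2/3}\Big\rceil$$

cells, each with tuning curve $h_k$ and readout vector $u_k/n_k$. For large $N$ this uses at most $N$ cells. The others receive zero weight. Lemma 3 applies, and

$$\sum_iE[f_i|w_i|_x^2]=\sum_k\frac{\omega_k^2}{n_k}\le\frac{(Z+\varepsilon)^2}{(1-\varepsilon)N}.$$

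Letting $\varepsilon\to0$ gives $\limsup N\mathcal C^*_N\le\sigma^2Z^2/2$. This settles the case $Z=0$.

*Lower bound.* Let $Z>0$, and consider networks with $N\mathcal C$ bounded. Take $G_N$ from Lemma 2, and put $\tilde f_i=1_{G_N}f_i$. We first show that

$$E[\lambda\cdot(m-b);G_N]\to Z.\tag{9}$$

Since $\lambda$ sums to zero and is supported on $J(x)$, we have $|\lambda\cdot(m-\theta)|\le\varepsilon_N\|\lambda(x)\|_1$ on $G_N$. Thus $E[\lambda\cdot m;G_N]\to Z$.

For the bias, note that $|\theta|_x^2\le M$. On $G_N$, the Cauchy–Schwarz inequality gives

$$|b|_x\le\sqrt M+\varepsilon_N+\Big(N\sum_if_i|w_i|_x^2\Big)^{1/2}.$$

By Lemma 2, $b^{\mathsf T}E[H(p);G_N]\,b$ is bounded. Write $b=b'+b''$, with $b''$ in the kernel of $E[H(p)]$ and $b'$ orthogonal to that kernel. Almost everywhere, $b''$ is constant on $J(x)$, so that $|b''|_x=0$ and $\lambda\cdot b''=0$. Since $E[H(p);G_N]\to E[H(p)]$, the vector $b'$ is bounded. As $E[\lambda;G_N]\to0$, this proves (9).

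Next, apply (4) with $h=1\{q_x(u)>0\}$ and use $2\sqrt s-s\le1$. This gives

$$E[q_x(u)_+]\le1\qquad\text{for every }u.\tag{10}$$

The gaps $\gamma_i=1-E[\tilde f_i\,q_x(u_i)]$ are therefore nonnegative. By (9) and Lemma 2, their average is

$$\frac1N\sum_i\gamma_i=1-\frac2ZE[\lambda\cdot(m-b);G_N]+\frac N{Z^2}\sum_iE[\tilde f_i|w_i|_x^2]\ \le\ \frac{2N\mathcal C}{\sigma^2Z^2}-1+o(1).\tag{11}$$

This proves (a). Under the hypothesis of (b), it also gives $\limsup N^{-1}\sum_i\gamma_i\le\delta$.

*Structure.* Fix a cell, and abbreviate $q=q_x(u_i)$ and $Q=|u_i|_x^2$. For $0<t\le1/2$ we have $q_x((1\pm t)u_i)=(1\pm t)(q\mp tQ)$. Hence (10) gives

$$E(q\mp tQ)_+\le\frac1{1\pm t}.\tag{12}$$

Pointwise,

$$(q-tQ)_++(q+tQ)_+-2\tilde f_iq=(tQ-|q|)_++2|q|\,|\tilde f_i-\chi_i|\ \ge\ tQ\,|\tilde f_i-\chi_i|.$$

Taking expectations,

$$E\big[Q\,|\tilde f_i-\chi_i|\big]\le\frac1t\Big(\frac2{1-t^2}-2+2\gamma_i\Big)\le3t+\frac{2\gamma_i}t.$$

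We also have $E[\chi_iq]\ge1-\gamma_i$. By (12), $E[\chi_iq]\mp tE[\chi_iQ]\le1/(1\pm t)$. Therefore

$$\big|E[\chi_iQ]-1\big|\le2t+\gamma_i/t.$$

Average these bounds over $i$. Taking $t=\sqrt\delta$, or letting $t\to0$ when $\delta=0$, gives (6) and (7). ∎

## 5 The geometry of internal representations

### 5.1 A boundary between two of the categories

For a pair $e=\{y,y'\}$, let $\mathcal X_e=\{x:J(x)=e\}$ be the set of stimuli that are ambiguous between exactly these two categories. Their log odds are $L=\theta^e$. The following statement puts no restriction on the rest of the data.

**Corollary 1.** *Let $Z>0$ and $P(\mathcal X_e)>0$. Along an asymptotically optimal sequence, let $d_i=w_i^e$, and let $\phi$ be the recruitment curve of $(b^e,d)$. Then*

$$\sum_i|d_i|\,|f_i(x)-\phi_i(L(x))|\to0\qquad\text{in probability on }\mathcal X_e.$$

*Proof.* On $\mathcal X_e$ we have $|u_i|_x^2=p_yp_{y'}(Nd_i/Z)^2$. By (6), $N\sum_id_i^2|f_i-\chi_i|\to0$ in probability there. The Cauchy–Schwarz inequality and Lemma 2 then give, in probability on $\mathcal X_e$,

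$$\sum_i|d_i|\,|f_i-\chi_i|\to0,\qquad \tilde m:=b^e+\sum_id_i\chi_i\to L.\tag{13}$$

On $\mathcal X_e$, $q_x(u)$ is a strictly concave quadratic in $u^e$ that vanishes at zero. Hence $\chi=\phi(\tilde m)$, and (3) concludes the proof. ∎

### 5.2 The square-root law

We now make the following hypothesis.

**(F)** Almost every stimulus has at most two possible categories. The pairs $e$ with $P(\mathcal X_e)>0$ form a forest with at least one edge. On each such $\mathcal X_e$, the law of $L$ has no atom and its support is an interval.

For two overlapping categories, only the last sentence is a restriction. The hypothesis also allows ordered categories in which only neighbors overlap.

On $\mathcal X_e$, define the *ambiguity measure* $d\mu_e=p_yp_{y'}\,dP$, and put

$$T_e(t)=\min\{\mu_e(L>t),\,\mu_e(L<t)\},\qquad Z_e=\int_{\mathbb R}\sqrt{T_e(t)}\,dt.$$

Since $p_yp_{y'}\le e^{-|L|}$, we have $T_e(t)\le e^{-|t|}$. The function $T_e$ is continuous. On the support of $L$, it increases strictly up to the median $t_e$ of $L$ under $\mu_e$, and then decreases strictly.

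**Theorem 3.** *Under (F), $Z^2=\sum_eZ_e^2$. Fix an edge $e$, and let $x,x'$ be independent with law $P(\cdot\,|\mathcal X_e)$. Along every asymptotically optimal sequence,*

$$\frac1N\|f(x)-f(x')\|^2\to\frac1{Z_e}\Big|\int_{L(x)}^{L(x')}\sqrt{T_e(t)}\,dt\Big|\qquad\text{in probability.}$$

This is categorical perception in quantitative form. The magnification $\sqrt{T_e}/Z_e$ has a single peak, and decays at least as fast as $e^{-|L|/2}$ inside both categories. If the law of $L$ is symmetric, the peak is exactly at the boundary.

*Proof.* Put $\bar Z=(\sum_eZ_e^2)^{1/2}$.

*Step 1: $Z\le\bar Z$.* A certificate vanishes outside the sets $\mathcal X_e$, and equals $\lambda_y(\mathbf 1_y-\mathbf 1_{y'})$ on $\mathcal X_e$. On a forest, the differences $u^e$ can be prescribed independently. The condition $E\lambda=0$ therefore implies $E[\lambda_y;\mathcal X_e]=0$ for each edge.

Take functions $h_e:\mathcal X_e\to[0,1]$ with $\mu_e(h_e):=\int h_e\,d\mu_e>0$, and set

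$$\beta'_e=\frac{E[h_e\lambda_y;\mathcal X_e]}{\sqrt{\mu_e(h_e)}}.$$

Apply (4) with $h=h_e$ on $\mathcal X_e$ and $u^e=\beta_e'/\sqrt{\mu_e(h_e)}$. This gives $\sum_e\beta_e'^2\le1$. The suprema $\beta_e=\sup_{h_e}|\beta'_e|$ thus satisfy $\sum_e\beta_e^2\le1$.

With all events taken inside $\mathcal X_e$, Fubini's theorem gives

$$E[\lambda_yL;\mathcal X_e]=\int_{t_e}^\infty E[\lambda_y;L>t]\,dt-\int_{-\infty}^{t_e}E[\lambda_y;L<t]\,dt\le\beta_eZ_e.\tag{14}$$

Summing over the edges yields $E[\lambda\cdot\theta]\le\bar Z$.

*Step 2: an optimal certificate.* Put $\alpha_e=Z_e/\bar Z$. On $\mathcal X_e$, define

$$\kappa=\frac{\operatorname{sign}(L-t_e)}{2\sqrt{T_e(L)}},\qquad \lambda=\alpha_e\,p_yp_{y'}\,\kappa\,(\mathbf 1_y-\mathbf 1_{y'}),$$

and set $\lambda=0$ elsewhere. On each side of the median, $T_e(L)$ maps $\mu_e$ to Lebesgue measure on $(0,T_e(t_e))$. Hence $\int\kappa\,d\mu_e=0$. By rearrangement, for $0\le h\le1$,

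$$\Big|\int h\kappa\,d\mu_e\Big|\le\int_0^{\mu_e(h)}\frac{ds}{2\sqrt s}=\sqrt{\mu_e(h)}.$$

Since $\sum_e\alpha_e^2=1$, the Cauchy–Schwarz inequality gives (4).

The integral of $|\kappa|\,d\mu_e$ over the tail beyond $t$ equals $\sqrt{T_e(t)}$. The identity in (14) then gives $E[\lambda\cdot\theta]=\sum_e\alpha_eZ_e=\bar Z$. Thus $Z=\bar Z$, and we use this certificate in Theorem 2.

*Step 3: threshold cells.* Fix an edge $e$. Write $T=T_e$, $T_0=T(t_e)$, $d_i=w_i^e$ and $v_i=Nd_i/Z_e$. On $\mathcal X_e$ we have $q_x(u_i)=\alpha_e^2p_yp_{y'}(2\kappa v_i-v_i^2)$, so that

$$E[q_x(u_i)_+;\mathcal X_e]=\alpha_e^2\max_{0\le s\le T_0}\big(2|v_i|\sqrt s-v_i^2s\big)=\alpha_e^2\Big[1-\big(1-|v_i|\sqrt{T_0}\big)_+^2\Big].$$

The sum of these quantities over all edges is at least $1-\gamma_i$. By (11),

$$\frac1N\sum_i\big(1-|v_i|\sqrt{T_0}\big)_+^2\to0.\tag{15}$$

In particular, all but $o(N)$ cells have $|v_i|\ge1/(2\sqrt{T_0})$. With (13), this gives

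$$\frac1N\sum_i|f_i-\chi_i|\to0\qquad\text{in probability on }\mathcal X_e.\tag{16}$$

If $|v_i|\sqrt{T_0}>1$, let $\tau_i$ solve $T(\tau_i)=v_i^{-2}$ on the side of $t_e$ given by the sign of $v_i$. Otherwise put $\tau_i=t_e$. Almost everywhere on $\mathcal X_e$,

$$\chi_i=1\{L>\tau_i\}\ \text{ if }v_i>0,\qquad \chi_i=1\{L<\tau_i\}\ \text{ if }v_i<0.$$

By (15), the average over $i$ of $\big||v_i|-T(\tau_i)^{-1/2}\big|$ tends to zero.

*Step 4: the density of thresholds.* Let $\pi_N=N^{-1}\sum_i\delta_{\tau_i}$, and let $I$ be the interior of the support of $L$. For almost every pair with $L=L(x)<L'=L(x')$,

$$\tilde m(x')-\tilde m(x)=\sum_{L<\tau_i<L'}|d_i|=Z_e\int_{(L,L')}T^{-1/2}\,d\pi_N+o(1).$$

By (13), the left side tends to $L'-L$ in probability. The endpoints have full support in $I$. By monotonicity, the mass that $Z_eT^{-1/2}\pi_N$ gives to any compact interval of $I$ therefore tends to its length.

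It follows that $\pi_N\to Z_e^{-1}\sqrt T\,dt$ vaguely on $I$. The limit is a probability measure without atoms, so the distribution functions converge uniformly. Finally,

$$\frac1N\|\chi(x)-\chi(x')\|^2=\pi_N\big((L,L')\big)+o(1),$$

and (16) allows us to replace $\chi$ by $f$. ∎

## 6 Location of the maximum and role of the noise

### 6.1 Two Gaussian categories

Take equiprobable categories on the line, with densities $P_-=\mathcal N(-1,\tau^2)$ and $P_+=\mathcal N(1,a^2\tau^2)$, where $a\ge1$. Let $L=\ln(P_+/P_-)$. Hypothesis (F) holds, and we drop the index $e$. For $a>1$, Ref. [4] shows that the maximum of $F_{\rm cat}$ lies where the broader category is the more probable. The optimal network shifts its peak the other way.

**Proposition 1.** *As $\tau\to0$ with $a$ fixed, the law of $L$ under the normalized ambiguity measure converges to the density*

$$\frac{\sin\pi s}{\pi}\,\frac{e^{st}}{1+e^t},\qquad s=\frac1{1+a}.\tag{17}$$

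*For $a=1$, the magnification divided by its maximum tends to $\big(\tfrac4\pi\arctan e^{-|L|/2}\big)^{1/2}$. For $a>1$, the log odds at its peak tend to a strictly negative limit.*

*Proof.* The boundary $x_b$ between the two means tends to $(1-a)/(1+a)$. Put $x=x_b+\tau^2v$. Then

$$\frac{P_\pm(x)}{P_\pm(x_b)}\to e^{\pm k_\pm v},\qquad L\to(k_++k_-)v,\qquad k_-=\frac2{1+a},\quad k_+=\frac{k_-}a.$$

The density of $\mu$ is proportional to $P_+P_-/(P_++P_-)$, which is at most $\min(P_+,P_-)$. After division by $P_+(x_b)=P_-(x_b)$, it is bounded by $e^{-k_+|v|/2}$ for small $\tau$. Dominated convergence gives (17), with $s=k_+/(k_++k_-)$.

For $s=1/2$, the mass of (17) beyond $|t|$ is $\frac2\pi\arctan e^{-|t|/2}$. For $s<1/2$, the density is smaller at $t$ than at $-t$ for every $t>0$, so its median is negative. ∎

Under (17), the posterior $p_+$ has the Beta$(s,1-s)$ law. For $a=2$, the peak is where $p_+\approx0.21$. Since $L$ is asymptotically affine in $x$ across the transition region, the shift is not an effect of measuring stimuli in log odds.

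### 6.2 Other noise laws

The Poisson-like variance matters. With two other common noise laws, there is no gain in concentrating the Euclidean magnification.

**Proposition 2.** *Let $M=2$, and write $m$ and $b$ for the scalar mean logit and bias.*

*(a) With additive noise, $r_i=f_i+\sigma z_i$, every network can be replaced by one with the same width and mean logit, no larger cost, and all $f_i$ affine in $m$.*

*(b) With Gaussian dropout, $r_i=f_i+\sigma f_iz_i$, the same holds with each $f_i$ proportional to $(m-b)_+$ or to $(m-b)_-$.*

*Proof.* By convexity, the cost at a fixed mean logit increases with the logit variance. Let $d_i$ be the scalar readout weights. We may assume that they are not all zero.

For (a), put $W=\sum_i|d_i|$. The mean logit lies in some interval $[m_0,m_0+W]$. Use the bias $m_0$, the weights $W/N$ and the activities $(m-m_0)/W$. The variance becomes $\sigma^2W^2/N\le\sigma^2\sum_id_i^2$.

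For (b), let $N_\pm$ and $W_\pm$ be the number and the total modulus of the weights of each sign. Give these cells the weights $\pm W_\pm/N_\pm$ and the activities $(m-b)_\pm/W_\pm$. Where $\pm(m-b)>0$, the variance becomes $\sigma^2(m-b)^2/N_\pm$. By the Cauchy–Schwarz inequality, this is at most $\sigma^2\sum_i(d_if_i)^2$. ∎

## 7 Learning from a finite set of examples

Consider two Gaussian categories in $\mathbb R^K$, with positive priors, distinct means and a common nonsingular covariance. Then $L$ is affine and (F) holds. Take one hidden layer and one output logit:

$$f_i(x)=\operatorname{sig}(a_i\cdot x+a_{i0}),\qquad \ell=b+\sum_id_ir_i,$$

where $\operatorname{sig}$ is the logistic function. Restrict the parameters by

$$\|a_i\|\le N^2,\qquad |a_{i0}|\le N^2,\qquad |b|+\sum_i|d_i|\le5\ln N.$$

**Theorem 4.** *Let the network globally minimize, over this class, the noise-averaged cross-entropy of $n$ independent labeled examples. If $N\to\infty$ and $n/(N\ln N)^3\to\infty$, then $N\mathcal C\to\sigma^2Z^2/2$ and (1) holds, both in probability.*

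*Proof.* We first show that the class contains nearly optimal networks. Let $t_0$ be the median of $L$ under $\mu$, and fix $\Delta\in(0,1)$. Cut $[-R_N,R_N]$ at the points of $t_0+\Delta\mathbb Z$. For a piece $I$, let $\tau_I$ be its endpoint nearest to $t_0$, and let $\pm$ indicate its side. Put

$$T_I=\int\operatorname{sig}\big(\pm N(L-\tau_I)\big)\,d\mu,\qquad S=\sum_I\Delta\sqrt{T_I}.$$

We have $T_I\to T(\tau_I)$. Also $T_I\le e^{\mp\tau_I/2}$, because $\operatorname{sig}(Nv)\le e^{v/2}$ and $\int e^{|L|/2}d\mu\le1$. Dominated convergence, the unimodality of $T$ and the bound $T\le1/8$ give $\limsup S\le Z+\Delta$.

Divide $I$ into

$$n_I=\big\lceil(1-\Delta)N\Delta\sqrt{T_I}/S+N^{2/3}\big\rceil$$

equal parts. To a part whose endpoint nearest to $t_0$ is $\tau$, assign the cell $\operatorname{sig}(\pm N(L-\tau))$ with weight $\pm|I|/n_I$. Set $b=t_0$. For large $N$, this network belongs to the class.

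With steps in place of the sigmoids, the mean logit would be within $N^{-2/3}$ of $L$ clipped to $[-R_N,R_N]$. The sigmoids average this staircase over a logistic shift of scale $1/N$, which adds $O(1/N)$ to the error bound. The clipped log odds differ from $(\theta^{R_N})^e$ by $O(N^{-2})$. Lemma 3 thus applies, with

$$\sum_id_i^2\int f_i\,d\mu\le\sum_I\frac{\Delta^2T_I}{n_I}\le\frac{S^2}{(1-\Delta)N}.$$

As $\Delta$ is arbitrary, the infimum of $\mathcal C$ over the class is $(1+o(1))\,\mathcal C_N^*$.

We now bound the estimation error. The noise-averaged loss of one example is $O(\ln N)$, uniformly over the class. Since $\operatorname{sig}$ and $\sqrt{\operatorname{sig}}$ are Lipschitz, this loss is Lipschitz in the parameters, with constant $N^{O(1)}(1+\|x\|)$. A parameter net of polynomially small mesh has $e^{O(N\ln N)}$ points. By Hoeffding's inequality and a union bound, the empirical and expected losses differ, uniformly, by

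$$O_P\Big(\ln N\sqrt{N\ln N/n}\Big)+o_P(1/N)=o_P(1/N).$$

Hence $\mathcal C/\mathcal C_N^*\to1$ in probability. Every subsequence has a further subsequence along which this convergence is almost sure, and Theorem 3 applies along it. ∎

## 8 Discussion

For wide layers of bounded cells with Poisson-like noise, we have found the minimal Bayes cost for arbitrary data. Under hypothesis (F), minimizing the cross-entropy forces categorical perception, with a unique limiting geometry on each boundary. This confirms the qualitative thesis of Ref. [4] for such networks.

The quantitative law differs from Fisher matching, and the readout is the reason. In this model a cell with $f_i\in\{0,1\}$ can be read without error by a nonlinear decoder. Thus $O(\ln N)$ cells can store $\theta^{R_N}$ to precision $1/N$. By (18) below, this reduces the coding term to $O(N^{-2})$ whatever the other cells do. The cost of order $1/N$, which fixes the geometry, is imposed by linear decoding. The categorical Fisher information still governs the solution, but through its integral over each receptive field. Proposition 1 gives a case in which the two accounts predict opposite shifts.

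The limiting squared distance in (1) is linear, not quadratic, in a small displacement. It is therefore not Riemannian, and we make no pointwise claim about the neural Fisher information. Our theorems concern stationary and nearly optimal networks, and do not show that gradient descent finds them. They do not cover unbounded activations such as ReLU. When three categories overlap, or when the overlaps form cycles, Theorem 2 still applies, but we have no closed form for the certificate.

## Appendix A. Duality: proof of Lemma 1

The map $\|\cdot\|_*$ is a seminorm that vanishes on constants. Splitting each coordinate into its positive and negative parts gives $\|\eta\|_*\le2M\|\eta\|_\infty$. Since $\theta^0=0$, identity (8) shows that $(\theta^R)$ is a Cauchy sequence, and that

$$Z':=\lim_R\|\theta^R\|_*\le M\sum_{j\ge0}e^{-j/2}\le3M.$$

For any certificate, (4) gives $E[\lambda\cdot\theta^R]\le\|\theta^R\|_*$. By dominated convergence, $Z\le Z'$.

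Conversely, apply the Hahn–Banach theorem to the limit of $(\theta^R)$ in the completed quotient space. This gives a linear functional $\Lambda$ with $|\Lambda(\eta)|\le\|\eta\|_*$ and $\Lambda(\theta^R)\to Z'$.

The set function $B\mapsto\Lambda(\mathbf 1_y1_B)$ is finitely additive and bounded in modulus by $\sqrt{P(B)}$. It is therefore a signed measure with an integrable density $\lambda_y$. By uniform approximation with simple functions, $\Lambda(\eta)=E[\lambda\cdot\eta]$ for all bounded $\eta$.

Applying the bound on $\Lambda$ to constants and to single terms $uh$ shows that $\lambda$ is a certificate. Its value is $\lim_R\Lambda(\theta^R)=Z'$. ∎

## Appendix B. Quadratic estimates of the cost

### B.1 Proof of Lemma 2

Fix $x$ and $\varepsilon\in(0,1)$. Dropping the categories outside $J(x)$ from $\Psi$ gives $c(x)\ge E_z\Gamma(\eta)$, where $\eta=\ell-\theta$ and

$$\Gamma(\eta)=\ln\sum_yp_ye^{\eta_y}-p\cdot\eta.$$

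The function $\Gamma$ is convex on $\mathbb R^{J(x)}$ modulo constants, a space on which $|\cdot|_x$ is a norm. Near zero it equals $\frac12|\eta|_x^2+O(|\eta|_x^3)$. There is thus $\rho>0$ such that

$$\Gamma(\eta)\ge\tfrac{1-\varepsilon}2\min\{|\eta|_x^2,\rho\}\qquad\text{for all }\eta.$$

Since $\eta$ is Gaussian, $E_z|\eta|_x^4\le3V^2$, where

$$V=E_z|\eta|_x^2=|m-\theta|_x^2+\sigma^2\sum_if_i|w_i|_x^2.$$

Choose $t\in(0,1]$ with $t^2V=\min\{V,\varepsilon\rho\}$. Applying $\min\{v,\rho\}\ge v-v^2/(4\rho)$ to $v=|t\eta|_x^2$ gives

$$c(x)\ge\tfrac{(1-\varepsilon)^2}2\min\{V,\varepsilon\rho\}.$$

There is therefore $c_\varepsilon(x)>0$ such that $c(x)<c_\varepsilon(x)$ has two consequences: $c(x)\ge(1-\varepsilon)^2V/2$, and the oscillation of $m-\theta$ over $J(x)$ is at most $\varepsilon$. By compactness, $c_\varepsilon(x)$ can be chosen to depend on $x$ only through the integer part of $1/\min_{y\in J(x)}p_y$. It is then measurable and independent of the network.

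As $\mathcal C\to0$, we have $P(c<c_\varepsilon)\to1$ for each $\varepsilon$. Let $\varepsilon$ tend to zero slowly enough with $N$, and take $G_N=\{c<c_\varepsilon\}$ and $\varepsilon_N=2\varepsilon$. ∎

### B.2 Proof of Lemma 3

Put $g=\operatorname{softmax}m$ and $\xi=\ell-m$. Then

$$c(x)=D_{\rm KL}(p\|g)+E_z\big[\Psi(m+\xi)-\Psi(m)-g\cdot\xi\big].$$

Let $g^0=\operatorname{softmax}\theta^{R_N}$ and $\eta=m-\theta^{R_N}$. We have $p_y/(1+MN^{-2})\le g^0_y\le p_y+N^{-2}$. Hence

$$D_{\rm KL}(p\|g)=D_{\rm KL}(p\|g^0)+(g^0-p)\cdot\eta+O\big((\operatorname{osc}\eta)^2\big)=O\big(N^{-2}+(\operatorname{osc}\eta)^2\big),\tag{18}$$

which is $o(1/N)$ uniformly in $x$.

By (2) and Taylor's formula, the bracket is at most $\frac12e^{2\operatorname{osc}\xi}\,\xi^{\mathsf T}H(g)\xi$. The Gaussian vector $\xi$ has covariance $O(N^{-1/3})$. Thus $e^{2\operatorname{osc}\xi}\to1$ in mean square, uniformly in $x$. The Cauchy–Schwarz inequality and the Gaussian fourth-moment bound show that the expectation of the bracket is at most

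$$(1+o(1))\frac{\sigma^2}2\sum_if_i\,w_i^{\mathsf T}H(g)w_i.$$

Finally, $g_y\le(1+o(1))(p_y+N^{-2})$. By (2),

$$w_i^{\mathsf T}H(g)w_i\le(1+o(1))|w_i|_x^2+O(N^{-2})\|w_i\|^2.$$

Summing over $i$ and averaging over $x$ proves the lemma. ∎
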